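# Learning latent causal graphs from few mixture components

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal model with discrete hidden variables induces a mixture over the observed variables, with one component for each of the $K$ joint hidden states. The known reconstruction of the hidden variables from this mixture starts from all $K$ components. We ask how many are needed when components are drawn at random. For every bipartite graph satisfying the subset condition we give an explicit threshold, which never exceeds the largest number of components of a single observed variable. A logarithmic factor above the threshold, a polynomial-time algorithm finds the unknown graph and decodes every component, including those it has not seen. Well below it, no method recovers the hidden variables. For uniform latent distributions on large state spaces of equal size, we determine the best possible accuracy exactly, for every graph. It is zero up to a percolation threshold and is then given by a composition of branching-process survival probabilities.

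## 1 Introduction

Before one can learn causal relations between hidden variables, one has to find the variables. Kivva, Rajendran, Ravikumar and Aragam [1] showed how to do this when they are discrete. Their mixture oracle lists the $K$ components of the observed distribution, and a table $L$ records which components have the same marginal on each observed variable. Their algorithm then assigns hidden states to the rows of $L$, moving between rows that differ in one hidden variable.

The number $K$ is exponential in the number of hidden variables. A data set will usually miss most components, and it may contain no two that differ in a single variable. This raises a question: **how many random rows of $L$ determine the hidden variables?**

**Overview.** If two rows agree on a child of $H_j$, they agree on $H_j$. Such coincidences join the rows into connected components, which grow in stages. Suppose a group of hidden variables with $a$ joint states has been recovered. An observed variable with $k\ge a$ components isolates its own parents within that group after about $\sqrt{ak}$ rows. The cost of $H_j$ is that of its most expensive stage. We show that nothing else in the data can lower this cost.

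**Contributions.**

1. (Section 3) We define a threshold $T_j$ for each hidden variable. Unless $H_j$ has a pure child, $T_j$ is the cost of recovering it exactly, up to a logarithm and its number of children (Theorem 3.2). This holds for all state spaces and allows dependent hidden variables. For a class of graphs, learning the latent DAG has the same lower bound (Theorem 3.4).
2. (Section 4) We give a polynomial-time algorithm that does not know the graph, the number of hidden variables or their state spaces. It needs neither pure children nor linear independence.
3. (Section 5) We compute the limiting optimal accuracy at $\lambda T_j$ rows for every graph and every $\lambda>0$ (Theorem 5.1). This locates the phase transition, including its constant.

**Previous work.** The closest result is [1, Theorem 5.4], which uses the whole table. Lee and Gu [2] and Zhang, Wang and Gu [3] replace the oracle by tensor arguments, and also identify all joint states before separating the variables. The separation step in [3] takes connected components of a graph on the complete list of states. That paper also proves consistency for a fixed model as the sample grows. Finite-sample guarantees are known for linear causal representations with interventions [4]. To our knowledge, the present threshold has not been studied.

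**Percolation and clustering.** Extracting the common part of two variables by connected components is due to Gács and Körner [5]. Geometric-mean thresholds are familiar from bipartite block models [6, 7]. Special cases of a single stage of our process are random intersection graphs [8] and site percolation on Hamming graphs [9]. We use sprinkling as in [10]. Our lower bounds use Kempe's color exchange, and are related in spirit to information-percolation bounds [11, 12]. What is new is the sequence of stages for an arbitrary graph, its exact limit, its optimality among all methods, and its use when the graph is unknown.

**Notation.** The hidden variable $H_j$, $j\in[m]$, takes values in a set $\Omega_j$ of size $d_j\ge2$. For $A\subseteq[m]$, put $\Omega_A=\prod_{j\in A}\Omega_j$ and $d(A)=|\Omega_A|$. Elements of $\Omega=\Omega_{[m]}$ are *states*, and $K=|\Omega|$. An *$A$-cell* is a set $\{h\in\Omega:h_A=z\}$. Logarithms are natural.

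## 2 Background

We use the model of [1]. The law of $(X,H)$ is Markov with respect to $\Gamma\cup\Lambda$. Here $\Lambda$ is an arbitrary DAG on $H$, and $\Gamma$ consists of edges from $H$ to the observed variables $X_1,\dots,X_n$. Let $P_i\subseteq[m]$ index the parents of $X_i$, and put $k_i=d(P_i)$. The observed children of $H_j$ are indexed by $\operatorname{ch}(j)$. A child $X_i$ is *pure* if $P_i=\{j\}$.

### 2.1 Assumptions

The following assumptions hold throughout. The first two come from [1].

**Assumption 2.1 (Distinct components).** Different values of $H_{P_i}$ give different conditional laws of $X_i$.

**Assumption 2.2 (Subset condition).** The sets $\operatorname{ch}(j)$ are nonempty and pairwise incomparable. In particular, $\bigcap_{i\in\operatorname{ch}(j)}P_i=\{j\}$.

**Assumption 2.3 ($\rho$-positivity).** For some $\rho\in(0,1]$, we have $\mathbb P(H_A=z)\ge\rho/d(A)$ whenever $A\subseteq P_i\cup P_l$ for some $i,l$, and $z\in\Omega_A$.

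Every positive latent distribution satisfies the last assumption for some $\rho$. Suppose each $X_i$ has at most $\Delta$ parents, and all conditional probabilities of each $H_j$ given its parents are at least $\gamma/d_j$. Generating $H$ in topological order shows that $\rho=\gamma^{2\Delta}$ works, whatever $\Lambda$ is.

### 2.2 Sampled mixture oracles

The $k_i$ components of $X_i$ carry arbitrary labels, given by an unknown injection $\phi_i:\Omega_{P_i}\to\mathbb N$. The *row* of a state $h$ is
$$L(h)=\big(\phi_1(h_{P_1}),\dots,\phi_n(h_{P_n})\big).$$

**Definition 2.4.** The *sampled mixture oracle* returns $L(H^1),\dots,L(H^N)$, where the $H^s$ are independent copies of $H$.

It returns no counts or weights, and the oracle of [1] can simulate it.

**Definition 2.5.** A *decoder* for $H_j$ is a function $f$ from rows to $\mathbb N$. Its *accuracy* is
$$\max_{\sigma}\ \frac1K\,\big|\{h\in\Omega:f(L(h))=\sigma(h_j)\}\big|,$$
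where $\sigma:\Omega_j\to\mathbb N$ ranges over injections. A decoder of accuracy one is *exact*.

**Remark 2.6.** Our lower bounds also apply to samples of $X$, since these can be generated from rows by attaching a known distribution to each label. Conversely, suppose each component of $X_i$ puts mass at least $1-\varepsilon$ within distance $r$ of a center, and the centers are more than $4r$ apart. Thresholding distances at $2r$ then turns $N$ samples of $X$ into rows with probability at least $1-nN\varepsilon$.

## 3 Recovery from sampled components

**Definition 3.1.** List the children of $H_j$ so that $k_{i_1}\le k_{i_2}\le\cdots$, and let $I_r=P_{i_1}\cap\dots\cap P_{i_r}$. Define
$$T_j=\max\Big\{k_{i_1},\ \max_{r:\,I_r\ne\{j\}}\sqrt{d(I_r)\,k_{i_{r+1}}}\Big\},\qquad T=\max\Big\{\max_jT_j,\ \max_i\sqrt{k_i}\Big\}.$$

The number $\log d(I_r)$ is the weight of common parents, called $\operatorname{Wsne}$ in [1].

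**Theorem 3.2.**

(a) *Let $\delta\in(0,1)$, and suppose $\rho N\ge24\,T\log(9n^2N/\delta)$. Given $2N$ rows, $\rho$ and $\delta$, Algorithm 1 runs in time polynomial in $n$ and $N$. With probability at least $1-\delta$, it returns $\Gamma$, every $d_j$, and an exact decoder for every $H_j$, up to the order of the hidden variables.*

(b) *Fix $\Gamma$, the state spaces and $\rho$, and suppose $H_j$ has no pure child. For every learner there are a $\rho$-positive latent distribution and labelings under which $N$ rows yield an exact decoder for $H_j$ with probability at most*
$$\frac12+\frac{4\,|\operatorname{ch}(j)|\,(\rho N+1)}{T_j}.$$

The proofs are in Appendices A and B. Pure children are excluded from (b) because the label of a pure child is already a decoder. The term $\sqrt{k_i}$ pays for finding the edges into $X_i$. With far fewer uniform rows no label of $X_i$ repeats, so an extra parent would not change which rows agree.

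**Size of the threshold.** We always have $T\le\max_ik_i$. With bounded in-degree in $\Gamma$, bounded state spaces and constant $\rho$, it follows that $O(\log n)$ rows suffice, out of at least $2^m$.

**Example 3.3.** Let all $d_j=q$. In [1, Figure 2] the parent sets are $\{1,2\},\{1,3\},\{2,3\}$. Every pair of observed variables has all $K=q^3$ components, but $T=q^2$.

Next, let the children of $H_1$ have parent sets
$$\{1,2,3\},\qquad\{1,2,4\},\qquad\{1,5,6,7,8\}.$$
Then $T_1=q^{7/2}$. Only the third child separates $H_1$ from $H_2$, yet almost none of its $q^5$ components need to appear. The second child is unnecessary for isolating $H_1$, yet deleting it raises $T_1$ to $q^4$.

**Learning $\Lambda$.** Exact decoders turn rows into samples of $H$, up to the names of the values. Any structure learning method that ignores these names can therefore be run on the decoded rows, with failure probability larger by at most $\delta$. In general, the cost of decoding cannot be avoided by asking only for $\Lambda$.

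**Theorem 3.4.** *Suppose $d_j$ and $d_l$ are even, and no child of $H_j$ shares a parent with a child of $H_l$. Suppose*
$$\omega=2N\sum_{i\in\operatorname{ch}(j)\cup\operatorname{ch}(l)}\frac1{k_i}<1.$$
*There are two $\frac12$-positive latent distributions, faithful to the empty DAG and to the single edge $H_j\to H_l$ respectively, with the following property. Under independent uniform bijections $\phi_i:\Omega_{P_i}\to[k_i]$, their laws of $N$ rows are within total variation distance $\omega^2/(1-\omega)$.*

For example, let all $d_j$ equal an even number $q$, and let $P_i=\{i,\dots,i+\Delta-1\}$ modulo $m$, with $m\ge4\Delta$. Then $T=q^\Delta$, and detecting one latent edge takes at least a constant times $T/\Delta$ rows.

## 4 Learning the bipartite graph and the decoders

### 4.1 Ideas behind the algorithm

Suppose we can read $H_A$ from a row. Repeated labels of $X_l$ then reveal pairs of values of $H_A$ that agree on $A\cap P_l$. The next lemma says when these pairs suffice, and when an incomplete answer is detected.

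**Lemma 4.1.** *Let $A\subseteq P_i$ and $B=P_l$. Given $N$ independent copies of $H$, form a graph on $\Omega_A$ by joining $H_A^s$ to $H_A^t$ whenever $H_B^s=H_B^t$. Call the classes of elements of $\Omega_A$ that agree on $A\cap B$ fibers, and put*
$$D=\frac18\min\Big\{\frac{\rho N}{d(A)},\ \frac{\rho^2N^2}{d(A)d(B)}\Big\}.$$

(a) *The connected components are the fibers, except with probability at most $4d(A)e^{-D}$.*

(b) *If a fixed partition divides every fiber into blocks of at most half its size, then some edge joins different blocks, except with probability at most $2e^{-d(A)D/3}$.*

If $\Gamma$ is known, part (a) recovers $H_{I_1},H_{I_2},\dots$ in turn. If it is unknown, we try every merge and discard the incomplete ones. Part (b) makes this affordable: checking a merge takes about $\sqrt{d(B)}$ rows, while completing it takes about $\sqrt{d(A)d(B)}$.

### 4.2 Efficient recovery

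Split the input into $N$ training rows and $N$ test rows. Let $F$ be a partition of the labels of $X_i$.

- Obtain $F\vee l$ by merging two blocks whenever they contain the $X_i$-labels of two training rows with the same $X_l$-label.
- Say that $X_l$ *respects* $F$ if any two test rows with the same $X_l$-label have their $X_i$-labels in one block.

**Algorithm 1.** Put $\ell=\log(9n^2N/\delta)$ and $\kappa=\rho N/(4\ell)$.

1. Select each $X_i$ that shows at most $\kappa$ labels in the training rows. Accept the partition of its labels into singletons.
2. For every accepted $F$ and every $l$, accept $F\vee l$ if its blocks have equal sizes and $X_l$ respects it. Repeat until nothing new is accepted.
3. For each accepted $F$ with at least two blocks, compute $S(F)=\{l:X_l\text{ respects }F\}$. For each inclusion-maximal set of this form, output one hidden variable with children $S(F)$. Its values are the blocks of $F$, and its decoder returns the block containing a row's $X_i$-label.

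The algorithm aborts if a selected variable shows a new label in the test rows or acquires more than $N$ accepted partitions. Its running time is therefore polynomial.

## 5 The optimal accuracy

Fix $\Gamma$ and a variable $H_j$ with no pure child. Let every hidden variable have $q$ values, let $H$ be uniform, and let $q\to\infty$. Write $\operatorname{opt}(N)$ for the largest expected accuracy that a learner who knows $\Gamma$ can guarantee for all labelings from $N$ rows.

Let $\mathcal P$ be the family of distinct parent sets of the children of $H_j$, and let $A_0$ be a smallest member. As long as $A_{r-1}\ne\{j\}$, define *stage $r$* as follows. Among the members of $\mathcal P$ that do not contain $A_{r-1}$, let $\mathcal B_r$ consist of those of least size. Write $p_r$ for this size, and put
$$\nu_r=|\mathcal B_r|,\qquad A_r=A_{r-1}\cap\bigcap_{B\in\mathcal B_r}B,\qquad\alpha_r=\frac{|A_{r-1}|+p_r}{2}.$$
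The process ends with $A_R=\{j\}$, and $T_j=q^\alpha$ for $\alpha=\max_r\alpha_r$. Stage $r$ is *critical* if $\alpha_r=\alpha$. A critical stage is *special* if $p_r=|A_{r-1}|$, which is possible only for $r=1$.

Let $\zeta(c)$ be the largest root in $[0,1]$ of $\zeta=1-e^{-c\zeta}$. For $\lambda>0$, let $\xi$ be the smallest root in $[0,1]$ of $\xi=\exp(-\lambda(1-\xi^{\nu_1}))$. Define $\theta_0=1$ and
$$\theta_r=\begin{cases}\theta_{r-1}&\text{if stage }r\text{ is not critical},\\ 1-\xi^{\nu_1+1}&\text{if it is special},\\ \theta_{r-1}\,\zeta(\nu_r\lambda^2\theta_{r-1}^2)&\text{otherwise}.\end{cases}$$

**Theorem 5.1.** *If $N/T_j\to\lambda\in(0,\infty)$, then $\operatorname{opt}(N)\to\theta_R(\lambda)$. A polynomial-time decoder based on connected components attains this limit.*

The function $\theta_R$ is continuous and nondecreasing. It vanishes up to some $\lambda_c>0$ and tends to one. If only stage $r$ is critical, then $\lambda_c=1/\nu_r$ in the special case and $\lambda_c=1/\sqrt{\nu_r}$ otherwise.

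**Example 5.2.** For the triangle in Example 3.3, the limit is $1-(1-\zeta(\lambda))^2$. With $q^2$ rows every method has vanishing accuracy, while with $2q^2$ rows the best accuracy is about $0.96$.

For the parent sets $\{1,2,3\},\{1,2,4\},\{1,5,6,7\}$, both stages for $H_1$ are critical at $q^3$ rows. The transition occurs where $\lambda\theta_1(\lambda)=1$, at $\lambda\approx1.37$.

**Ideas behind the proof.** Before stage $r$, each $A_{r-1}$-cell contains a connected core holding a fraction $\theta_{r-1}$ of its rows. A coincidence joins two cores only if both rows belong to them, which explains the factor $\theta_{r-1}^2$. For the converse, take a typical row outside the final core. Its value of $H_j$ can be exchanged with a positive fraction of all other values without changing which rows agree. Appendix C gives the full proof.

## 6 Discussion

The hidden variables can be determined long before the mixture has been seen in full. The number of components needed is an explicit function of the bipartite graph and the state spaces.

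Our upper bounds assume correct marginal labels, so overlapping components remain to be treated. The exact constants are proved only for uniform $H$ with equal state spaces. For exact recovery, the bounds differ by a logarithm and the number of children. We have not determined the cost of learning $\Gamma$ alone, or of learning $\Lambda$ alone for a general graph.

## Appendix A. Exact recovery. Proofs for Section 4

**Proof of Lemma 4.1.** Both failure probabilities decrease with the sample size, and a $\operatorname{Poisson}(N)$ variable is at most $N$ with probability at least $1/2$. At the cost of a factor two, we may therefore take a Poisson number of samples. The values of $H_{A\cup B}$ then occur with independent Poisson counts, each of mean at least $\mu=\rho N/d(A\cup B)$.

A fiber has $u=d(A\setminus B)$ elements and is compatible with $v=d(B\setminus A)$ values of $H_B$. No edge leaves a fiber. Let $W$ be a subset of a fiber with $w\le u/2$ elements, and put $x=\mu w$ and $y=\mu u/2\ge x$. Each of the $v$ values independently fails to produce an edge leaving $W$ with probability at most
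$$1-(1-e^{-x})(1-e^{-y})\le\exp\big(-\tfrac14x\min\{1,y\}\big).$$
For $x\le1$ this follows from $1-e^{-t}\ge\frac12\min\{1,t\}$. For $x\ge1$ the left side is at most $2e^{-x}\le e^{-x/4}$. Since $\mu v=\rho N/d(A)$ and $\mu u=\rho N/d(B)$,
$$\mathbb P(\text{no edge leaves }W)\le e^{-wD}.\tag{A.1}$$

For (a), we may assume $ue^{-D}\le1/2$, since otherwise the claim is vacuous. A union bound gives
$$\frac{d(A)}u\sum_{w\ge1}u^we^{-wD}\le2d(A)e^{-D}.$$

For (b), each fiber can be divided into two unions of blocks, both of size at least $u/3$. To do so, take one block of size at least $u/3$ if there is one, and otherwise add blocks until that size is reached. Apply (A.1) to the smaller side, independently in each of the $d(A)/u$ fibers. ∎

**Proof of Theorem 3.2(a).** Note that $\kappa\ge6T$ and $2\kappa\le N$.

*Selection.* Divide the labels of $X_i$ into $g=\min\{k_i,\lfloor\kappa\rfloor+1\}$ groups, each with at least $k_i/(2g)$ labels. Each group has probability at least $\rho/(4\kappa)=\ell/N$. Except with probability $nNe^{-\ell}$, the training rows meet all groups for all $i$. Then $X_i$ is selected exactly when $k_i\le\kappa$, and every selected variable shows all its labels.

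*Three further events.* If $k_i\le\kappa$ and $A\subseteq P_i$, let $F_{i,A}$ partition all labels of $X_i$ by the value of $H_A$. Its blocks have equal sizes. Since $2^{|P_i|}\le k_i\le N$, there are at most $n^2N$ triples $(i,A,l)$. We require the following for each.

1. If $d(A)\le T$ and $d(A)k_l\le T^2$, then $F_{i,A}\vee l=F_{i,A\cap P_l}$. Here $D\ge3\ell$, so Lemma 4.1(a) bounds the failure probability by $4Te^{-3\ell}\le4e^{-\ell}$.
2. If $F_{i,A}\vee l$ has equal blocks and differs from $F_{i,A\cap P_l}$, then $X_l$ does not respect it. Viewed on $\Omega_A$, such a partition refines the fibers, and its block size is a proper divisor of the fiber size. Since $k_l\le T^2$, we have $d(A)D/3\ge\ell$. Conditionally on the training rows, Lemma 4.1(b) bounds the failure probability by $2e^{-\ell}$.
3. If $A\not\subseteq P_l$, then $X_l$ does not respect $F_{i,A}$. Lemma 4.1(b), applied to singletons, again gives the bound $2e^{-\ell}$.

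The total failure probability, including selection, is at most $9n^2Ne^{-\ell}=\delta$.

*Output.* By the second event and induction, every accepted partition is some $F_{i,A}$, so the algorithm does not abort. For each $j$, the child $X_{i_1}$ of Definition 3.1 is selected. By the first event, $F_{i_1,I_1},F_{i_1,I_2},\dots,F_{i_1,\{j\}}$ are all accepted. By the third, for nonempty $A$,
$$S(F_{i,A})=\{l:A\subseteq P_l\}=\bigcap_{j\in A}\operatorname{ch}(j).$$
By the subset condition, this set is maximal exactly when $|A|=1$, and different singletons give different sets. The output is therefore correct. ∎

## Appendix B. Lower bounds. Proofs for Section 3

Choose the $\phi_i$ to be independent uniform bijections onto $[k_i]$. The *pattern* of a list of states records which pairs agree on each $P_i$. Given the states, the law of their rows depends only on the pattern.

Fix $j$, and call $h_j$ the *color* of $h$. For two colors $x,y$, the *Kempe graph* has the listed states of these colors as vertices. Two are adjacent if they agree on $P_i\setminus\{j\}$ for some $i\in\operatorname{ch}(j)$.

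**Lemma B.1.** *Exchanging $x$ and $y$ on one component of the Kempe graph preserves that graph and the pattern.*

*Proof.* The graph does not distinguish $x$ from $y$. For two states on the same side of the component, agreement in coordinate $j$ is unchanged. Suppose only one is in the component. Then either the other has a third color, or the two disagree on every $P_i\setminus\{j\}$ with $i\in\operatorname{ch}(j)$. In both cases they disagree on all these $P_i$ before and after the exchange. The remaining parent sets do not contain $j$. ∎

**Proof of Theorem 3.2(b).** First let $H$ be uniform. Since there is no pure child, $T_j=\sqrt{d(A)k}$ for some $A=I_r\ne\{j\}$ and $k=k_{i_{r+1}}\ge T_j$. Every child with $P_i\not\supseteq A$ has $k_i\ge k$.

Add two test states $s,t$. Their colors are independent and uniform in a fixed pair $\{x,y\}$. Their other coordinates are fixed and differ in every position, so they are not adjacent in the Kempe graph. Exchanging colors on the component of $s$ preserves the joint law of the states and their pattern. If $t$ is outside this component, the exchange reverses whether $s_j=t_j$. No rule based on the rows can therefore decide whether $s_j=t_j$ with probability above $\frac12+\frac12\mathbb P(s\leftrightarrow t)$. An exact decoder decides it correctly.

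A path from $s$ to $t$ has an edge from a state that agrees with $s$ on $A\setminus\{j\}$ to one that does not. This edge uses a child with $k_i\ge k$. For each such child, the expected number of these edges is at most
$$\frac{2N}k+\frac{2N}k+N^2\cdot\frac2{d(A)}\cdot\frac2k.$$
The terms count edges at $s$, edges at $t$, and edges between sampled states. For $N\le T_j$ their sum is at most $8N/T_j$. Hence exact recovery has probability at most $\frac12+4|\operatorname{ch}(j)|N/T_j$. This also holds trivially for $N>T_j$.

For general $\rho$, mix the uniform distribution, with weight $\rho$, and a point mass at a uniformly random state. The resulting $N$ rows can be simulated from $1+\operatorname{Binomial}(N,\rho)$ uniform rows. Average the preceding bound, and then fix a point mass and labelings that do no better than the average. ∎

**Proof of Theorem 3.4.** Group the values of each of $H_j,H_l$ into pairs, so that a value consists of a pair and a sign. Call the two signs $\chi,\chi'$. Compare the uniform law with $K^{-1}(1+\frac12\chi\chi')$. These have the stated positivity and faithfulness properties.

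Condition on the sampled states apart from their signs. This information is uniform under both laws. Let $G_j$ join two samples if they agree, up to sign, on the parent set of some child of $H_j$. Define $G_l$ likewise. Flipping $\chi$ on a component of $G_j$, or $\chi'$ on a component of $G_l$, preserves the pattern.

The likelihood ratio of the signs is
$$\sum_{U\subseteq[N]}2^{-|U|}\prod_{s\in U}\chi_s\chi'_s.$$
Averaging over all component flips removes each term unless $U$ meets every component of both graphs evenly. If only $U=\emptyset$ remains, the two conditional laws of the pattern coincide.

Suppose a nonempty $U$ remains. A spanning forest of each graph then contains a subgraph whose vertices of odd degree are exactly $U$. The union of these two subgraphs, as a multigraph, is nonempty and has even degrees. It contains a cycle of some length $b\ge2$, which must use both forests.

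Label the edges of this cycle by their children $i_1,\dots,i_b$. By hypothesis, no hidden variable is a parent of all of them. The equalities imposed on each coordinate therefore form paths, and given distinct samples form this labeled cycle with probability $\prod_t(2/k_{i_t})$. A union bound gives $\sum_{b\ge2}\omega^b=\omega^2/(1-\omega)$. ∎

## Appendix C. The optimal accuracy. Proofs for Section 5

### C.1 A key proposition

Extra rows can be ignored and $\theta_R$ is continuous, so we may take the number of rows to be Poisson with mean $N=\lambda q^\alpha$. The sampled states form a Poisson process $\Pi$ on $\Omega$ with uniform mean measure $\mu$. We call its points rows as well. We write w.h.p. for "with probability tending to one" and $o_P(1)$ for a term tending to zero in probability. Constants in $O(\cdot)$ depend only on $\Gamma$ and $\lambda$.

We use four standard facts.

- *Mecke's formula* [13]: $\mathbb E\sum_{g\in\Pi}F(g,\Pi)=\sum_h\mu(h)\,\mathbb EF(h,\Pi+h)$.
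- *Harris's inequality* [13]: decreasing events of a Poisson process are positively correlated.
- *The Efron–Stein inequality*: for a function $F$ of independent inputs, $\operatorname{Var}F\le\frac12\sum_i\mathbb E(F-F^{(i)})^2$, where $F^{(i)}$ has input $i$ resampled.
- *Janson's inequality* [14, Theorem 2.14]: let $J_a$ indicate that a set $a$ is contained in a random set with independent elements. Put $E=\sum_a\mathbb EJ_a$ and $\bar\Delta=\sum_{a\cap b\ne\emptyset}\mathbb EJ_aJ_b$, summing over ordered pairs, including $a=b$. Then $\mathbb P(\sum_aJ_a=0)\le\exp(-E^2/(2\bar\Delta))$.

Two states *collide* if they agree on a member of $\mathcal P$. The components of a set of rows are those of the collision graph on that set. Every member of $\mathcal P$ of size at most $p_r$ contains $A_r$, so $p_1<p_2<\cdots$. States in different $A_{r-1}$-cells can collide only on sets of size at least $p_r$.

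An $A_r$-cell holds $N_r=Nq^{-|A_r|}$ rows on average. We have $N_r\to\infty$, except that $N_0=\lambda$ when stage 1 is special. The *core* of a cell is the largest component of its rows, with ties broken by order of arrival.

Let $b_r=N_{r'-1}$, where $r'$ is the last critical stage with $r'\le r$. If there is none, let $b_r=0$. Thus $b_r=o(N_r)$. Let $\Pi'$ be an independent copy of $\Pi$. A row of $\Pi$ is *$M$-loose at stage $r$* if the following has conditional probability at least $1/M$ given $\Pi$: its component among the rows of $\Pi+\Pi'$ in its $A_r$-cell has at most $Mb_r$ rows.

**Proposition C.1.** *Let $\lambda>0$, and let $r$ be such that $N_r\to\infty$. In a fixed $A_r$-cell:*

(a) *The core has $(\theta_r+o_P(1))N_r$ rows.*

(b) *At least a fraction $\theta_r-o_P(1)$ of the states collide with the core.*

(c) *For each $\varepsilon>0$ there is an $M$ such that, for large $q$, the expected number of $M$-loose rows is at least $(1-\theta_r-\varepsilon)N_r$.*

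### C.2 Proof of Theorem 5.1

The $A_R$-cells are the color classes. Decode a row by the largest component of $\Pi$ with which it collides, using a default output if there is none. Collisions can be read from the labels and never join different colors. By Proposition C.1(b), the expected accuracy is at least $\theta_R-o(1)$.

For the converse, use the random labelings of Appendix B, and let $f$ be any learner's decoder. Let $U$ be the set of states that are $M$-loose at stage $R$ when added to $\Pi$. By (c) and Mecke's formula, we can choose $M$ so that $\mathbb E|U|/K\ge1-\theta_R-\varepsilon$. Fix an optimal $\sigma$ in Definition 2.5. Let $\eta$ be the fraction of all states that lie in $U$ and are decoded correctly. It suffices to prove $\mathbb E\eta^2\to0$.

*A decoder gives a guess.* Draw a uniform state $s$ and, for each color $x$, an independent uniform reference state $t_x$ of that color. Guess $s_j$ by choosing uniformly among those $x$ with $f(L(t_x))=f(L(s))$, or arbitrarily if there are none.

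Condition on $\Pi$, the labelings and $f$. Let $u_x$ be the fraction of states that lie in $U$, have color $x$ and have output $\sigma(x)$. Let $v_x$ be the fraction of all states with output $\sigma(x)$. The reference $t_x$ has this output with probability at least $qu_x$. The number of other references with this output has mean at most $qv_x$. By Jensen's inequality and Cauchy–Schwarz, the probability that $s\in U$ and the guess is right is at least
$$\sum_x\frac{qu_x^2}{1+qv_x}\ge\frac{q\eta^2}{\sum_x(1+qv_x)}\ge\frac{\eta^2}2.\tag{C.1}$$

*No guess succeeds on $U$.* Call $y\ne s_j$ *free* if the component of $s$ in the $\{s_j,y\}$-Kempe graph on all these states contains no reference. Exchanging colors on this component preserves probability and, by Lemma B.1, the pattern. Hence
$$\mathbb P(\text{guess}=x,\ s_j=x,\ y\text{ free})\le\mathbb P(\text{guess}=x,\ s_j=y).$$
Summing over $x\ne y$ gives
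$$\mathbb E\big[\mathbf 1\{\text{guess right}\}\cdot\#\{\text{free colors}\}\big]\le1.\tag{C.2}$$

Suppose $s\in U$. Once coordinate $j$ is forgotten, each other color class supplies an independent copy of $\Pi'$. Thus w.h.p., for at least $q/(2M)$ colors $y$, the Kempe component of $s$ in $\Pi+s$ has at most $Mb_R=o(N_R)$ rows.

A reference is adjacent to such a component with probability $o(1)$. Through a set $B\in\mathcal P$ with $|B|\ge\alpha$, it is adjacent to each row with probability $O(1/N_R)$. If $|B|<\alpha$, each $B$-cell has mean at least $\lambda\sqrt q$, and w.h.p. all of them hold at least half their mean. If a $B$-cell of color $s_j$ or $y$ agrees with a row of the component on $B\setminus\{j\}$, all its rows belong to the component. So this happens for at most a fraction $2Mb_R/N_R$ of the cells of either color.

By Markov's inequality, outside an event of probability $o(1)$, having $s\in U$ implies that at least $q/(4M)$ colors are free. Now (C.1) and (C.2) give $\mathbb E\eta^2/2\le4M/q+o(1)$. ∎

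### C.3 Two lemmas on a single stage

Fix $r\ge1$ and an $A_r$-cell $C$. Write $A=A_{r-1}$, $w=N_{r-1}$ and $\mathcal B_r=\{B_1,\dots,B_\nu\}$. Call the $A$-cells in $C$ *boxes*, and let $V\ge q$ be their number. Two boxes are adjacent if their cores contain rows that agree on some $B_i$. The components of this graph are *clusters*.

**Lemma C.2 (Local structure).** *Suppose stage $r$ is critical, and fix $M$.*

(a) *Suppose the stage is not special and Proposition C.1(a) holds for $r-1$. The fraction of boxes in clusters of more than $M$ boxes converges in probability. Its limit is the probability that a Galton–Watson tree with $\operatorname{Poisson}(\nu\lambda^2\theta_{r-1}^2)$ offspring has more than $M$ nodes.*

(b) *Suppose the stage is special. Clusters of more than $M$ boxes hold at least $(\theta_1-o_P(1))N_1$ rows, and at least a fraction $\theta_1-o_P(1)$ of $C$ collides with these rows. Also, Proposition C.1(c) holds for $r=1$.*

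*Proof.* (a) Write $\theta=\theta_{r-1}$. A $B_i$-cell has measure $\lambda^2/w$ and is spread evenly over at least $q$ boxes. Thus, for any state $h$ and box $c$,
$$\mathbb E\,\#\{\text{rows in }c\text{ that agree with }h\text{ on some }B_i\}=O(1/(wq)).\tag{C.3}$$

Let $Z_c$ be the union, over all $i$, of the $B_i$-cells that contain a core row of $c$. Another box is adjacent to $c$ exactly when its core meets $Z_c$. Two cells of the same row overlap in at most a fraction $1/q$ of their measure. By (C.3), cells of different rows overlap in expected total measure $o(1)$. Hence
$$\mu(Z_c)=\nu\lambda^2\theta+o_P(1).$$
Call $c$ *typical* if it has at most $2w$ rows and this error is at most $\varepsilon_q$ in absolute value. Choose $\varepsilon_q\to0$ so slowly that $c$ is typical w.h.p. For typical $c$, the set $Z_c$ meets each box in measure $O(1/q)$.

Permutations of the values of coordinates outside $A$ act transitively on a box. They preserve the law of its core and whether it is typical. So for any fixed subset $Z$ of a box, the expected number of core rows in $Z$ is $(\theta+o(1))\mu(Z)$, and the atypical case contributes $o(\mu(Z))$. Also, the expected number of ordered pairs of distinct rows in $Z\times Z'$ is $\mu(Z)\mu(Z')$.

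Explore the cluster of a fixed box until it is exhausted, exceeds $M$ boxes, or reaches an atypical box. To process a discovered box $c$, ask each undiscovered box in turn whether its core meets $Z_c$, and reveal its rows if so. Let $Z'$ be the union of the sets used for earlier processed boxes. Undiscovered boxes are independent, each conditioned only on its core missing $Z'$, an event of probability $1-O(M/q)$. By the preceding paragraph, $c'$ answers yes with probability
$$(\theta+o(1))\,\mu\big(c'\cap(Z_c\setminus Z')\big)=O(1/q),$$
and the total probability of discovering an atypical box is $o(1)$.

The sets $Z_c$ of the discovered boxes overlap in measure $o_P(1)$. To see this, apply Mecke's formula to a row through which $c'$ is discovered. The cells of that row have measure $O(1/w)$. By (C.3), the cells of the other rows of $c'$ meet the sets found so far in expected measure $O(M/(wq))$. The possible positions of the discovering row have total measure $O(1)$, so the expected overlap is $o(1)$.

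Each processed box therefore discovers an asymptotically Poisson number of boxes, with mean $\nu\lambda^2\theta^2$. This proves convergence of the expected fraction.

Deleting the edges at a box $c$ changes the number of boxes in small clusters by at most $M(1+\deg c)$. Given that $c$ has $t$ rows, its degree is dominated by a Poisson variable of mean $O(t/w)$. Degrees thus have bounded second moments. By Efron–Stein, the number of boxes in small clusters has variance $O(M^2V)$, which proves (a).

(b) The sets $A,B_1,\dots,B_\nu$ have equal sizes. Their cells have measure $\lambda$, and two different such cells overlap in measure at most $\lambda/q$. Cells of the other members of $\mathcal P$ have measure at most $\lambda/q$.

Start at a state $h$ and reveal the rows in its $\nu+1$ cells. Then reveal the other $\nu$ cells of each row found, and continue. For any bounded number of steps, w.h.p. no new row lies in an overlap or collides with an explored state on another member of $\mathcal P$. The exploration therefore converges to a tree in which each cell has $\operatorname{Poisson}(\lambda)$ new rows. A cell has finitely many descendants with probability $\xi$, so the tree is infinite with probability $1-\xi^{\nu+1}=\theta_1$.

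In an infinite tree, $h$ collides with a row whose cluster has more than $M$ boxes. This last event is decided by a finite exploration. Explorations from two independent uniform states of $C$ converge to independent trees. Chebyshev's inequality gives the claim about states, and with Mecke's formula it gives the claim about rows.

Finally, for large $M_0$ and $q$, the component of $h$ in $\Pi+h$ has at most $M_0$ rows with probability at least $1-\theta_1-\varepsilon$. In that case no row of $\Pi'$ collides with it with probability at least $e^{-\lambda|\mathcal P|M_0}$. Since $b_1=\lambda$, Mecke's formula gives Proposition C.1(c). ∎

A *chain* is a sequence $g_1,g_1',\dots,g_\nu,g_\nu'$ in $C$ such that $g_i,g_i'$ agree on $B_i$, and $g_i',g_{i+1}$ lie in the same box.

**Lemma C.3 (Sprinkling).** *Fix $\varepsilon,\delta,\gamma>0$, and let $Y\subseteq C$. For each $i$, suppose that all but a fraction $\varepsilon^2/(2\nu)$ of the pairs of boxes $(c,c')$ agreeing on $A\cap B_i$ have this property: at least a fraction $\delta$ of the pairs in $c\times c'$ that agree on $B_i$ lie in $Y\times Y$.*

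*Let $W,W'$ be sets of at least $\varepsilon V$ boxes. For large $q$, a uniform Poisson process on $\Omega$ of total mass $2\nu\gamma q^{\alpha_r}$ contains a chain in $Y$ from $W$ to $W'$, except with probability at most $e^{-\beta V}$, where*
$$\beta=\varepsilon^2\delta^\nu\min\{\gamma,\gamma^{2\nu}\}/4^{\nu+2}.$$

*Proof.* Split the process into $2\nu$ equal batches, one for each position of a chain. Since $\alpha_r<m$, each state occurs in each batch independently with probability $\pi\sim\gamma q^{\alpha_r}/K$. Put $x=\pi Kq^{-|A|}$ and $y=\pi Kq^{-p_r}$. Then $y\le\sqrt{xy}\to\gamma$, and the expected number of chains in $C$ is $V(xy)^\nu$.

In a uniformly random chain, the first and last boxes are independent and uniform, because every coordinate in $A\setminus A_r$ is resampled at some step. The $i$th pair of boxes is uniform among those agreeing on $A\cap B_i$. Given all the boxes, the pairs $(g_i,g_i')$ are independent and uniform subject to agreeing on $B_i$. The expected number of chains of the required kind is therefore
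$$E\ge\tfrac12\varepsilon^2\delta^\nu V(xy)^\nu.$$

To bound $\bar\Delta$, fix one chain and a nonempty set of positions shared with a second chain. Build the second outward from a pair containing a shared position. A pair $(g_i,g_i')$ with no shared position contributes a factor at most $xy$. A pair with one contributes at most $y$, and a pair with two contributes at most $1$. Hence
$$\bar\Delta\le4^\nu E\max\{1,\sqrt{xy}\}^{2\nu-1}.$$
Janson's inequality gives the result. ∎

### C.4 Proof of Proposition C.1

We use induction on $r$, for all $\lambda$ at once. All states in an $A_0$-cell collide, so the proposition holds for $r=0$ when $N_0\to\infty$. Let $r\ge1$, and keep the notation of Section C.3.

**Step 1: A large connected set.** We find a connected set of rows that satisfies (b) and the lower bound in (a). We may assume $\theta_r(\lambda)>0$. Choose $\lambda'<\lambda$ with $\theta_r(\lambda')>0$. Split $\Pi$ into a first round with parameter $\lambda'$ and an independent second round. In this step, cores and clusters refer to the first round.

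Let $Y=C$ if $r=1$. Otherwise let $Y$ consist of the states that collide with the core of their own box. In both cases, all rows of $Y$ in one box are connected to each other and to its core.

For every fixed $\varepsilon$, the hypothesis of Lemma C.3 holds w.h.p. with $\delta=\theta_{r-1}(\lambda')^2/2$. This is immediate for $r=1$. For $r\ge2$, take distinct boxes $c,c'$ agreeing on $A\cap B_i$. Let $F(z),F'(z)$ be the densities of $Y$ in these boxes given $h_{B_i\setminus A}=z$. The fraction in the lemma is the average of $F(z)F'(z)$. By induction, the averages of $F$ and $F'$ are at least $\theta_{r-1}(\lambda')-o_P(1)$.

By independence and symmetry, we may replace $F'(z)$ by $F'(\tau z)$, where $\tau$ permutes the values of each coordinate uniformly at random. Given $F$ and $F'$, the mean of the fraction is then the product of their averages. Its variance is $O(1/q)$. Indeed, all but a fraction $O(1/q)$ of pairs $z,z'$ differ in every coordinate, and for these $(\tau z,\tau z')$ is within $O(1/q)$ of an independent uniform pair. Chebyshev's and Markov's inequalities give the hypothesis, since pairs with $c=c'$ form a fraction at most $1/q$.

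Next we define *pieces*. If the stage is critical, take $\gamma=(\lambda-\lambda')/(2\nu)$ and $M>1/\beta$, and let the pieces be the clusters with more than $M$ boxes. If it is not critical, the second round is large enough for any fixed $\gamma$. We may then take $\beta>1$ and $M=1$, and let each box be a piece.

There are at most $2^{V/M}$ ways to divide the pieces into two groups. By Lemma C.3, w.h.p. every division with at least $\varepsilon V$ boxes on each side is crossed by a chain. The chains thus join all but at most $3\varepsilon V$ of the boxes in pieces into one class. Otherwise, a single class or a greedy union of classes would give an uncrossed division.

Outside the special case, the pieces contain at least a fraction $\theta_r(\lambda')/\theta_{r-1}(\lambda')-o_P(1)$ of the boxes. For a critical stage this is Lemma C.2(a). By induction, all but $o_P(V)$ boxes have cores as in (a) and (b).

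In the special case we use Lemma C.2(b). By Cauchy–Schwarz and the law of large numbers, w.h.p. any $3\varepsilon V$ boxes hold $O(\sqrt\varepsilon\,V)$ rows. Each row collides with a fraction $O(1/V)$ of $C$.

In either case, letting $\varepsilon\to0$ and $\lambda'\to\lambda$ completes the step.

**Step 2: Loose rows stay loose.** Suppose there is a last critical stage $r'<r$. Then $b_{r-1}Nq^{-p_{r'}}=\lambda^2$ and $p_r>p_{r'}$. Consider a component of $\Pi+\Pi'$ inside a box, with at most $Mb_{r-1}$ rows. Rows outside the box are independent of it, so it collides with one of them with probability $O(M/q)$. By Markov's inequality, all but an expected $o(N_r)$ of the rows that are $M$-loose at stage $r-1$ are $2M$-loose at stage $r$.

This proves (c) for a noncritical stage, since (c) is vacuous if no critical stage has occurred. It also proves (c) when $\theta_{r-1}=0$. Lemma C.2(b) covers the special stage.

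**Step 3: Cores of small clusters become loose.** Suppose the stage is critical but not special, and $\theta_{r-1}>0$. Fix $M_0$ and $\varepsilon$. Call a row *undecided* if it is neither in the core of its box nor $M$-loose at stage $r-1$. A core containing a loose row has only $o(w)$ rows. So by induction we can choose $M$ such that a box has at most $2\varepsilon w$ undecided rows in expectation.

A *link* is a colliding pair of rows in different boxes. A given state collides with a set of measure $O(1/w)$ outside its box. Call a box *bad* if any of the following holds in $\Pi$:

- it has more than $2w$ rows, or its core has fewer than $\theta_{r-1}w/2$;
- it has more than $1/\varepsilon$ links;
- its states that collide with rows of other boxes have measure more than $1/\varepsilon$;
- one of its links has an undecided endpoint, or joins rows that agree on no $B_i$.

By first moments, a box is bad with probability $O(\varepsilon)+o(1)$. For the last item, being undecided depends only on a row's own box, and by symmetry the two ends of a link contribute equally. Links through sets larger than $p_r$ number $O(1/q)$ per box in expectation. Thus clusters of at most $M_0$ boxes that contain a bad box cover an expected fraction $O(M_0\varepsilon)+o(1)$ of the boxes.

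Let $Q$ be a cluster of at most $M_0$ boxes, none of them bad. Each link of $\Pi$ leaving $Q$ has a loose endpoint, since two core endpoints would extend $Q$. Choose one such endpoint per link. Call a component of $\Pi+\Pi'$ inside a box *small* if it has at most $Mb_{r-1}$ rows. Consider these events for $\Pi'$:

1. For each chosen endpoint, its component inside its box is small.
2. For each box of $Q$, it holds at most $2w$ rows of $\Pi'$, and none of its links involves a row of $\Pi'$.

There are at most $M_0/\varepsilon$ events of the first kind, each of probability at least $1/M$. Each event of the second kind has probability at least $\frac12e^{-1/\varepsilon-O(1)}$, as one sees by exposing $\Pi'$ first inside the box and then outside it. All these events are decreasing. By Harris's inequality, they hold together with conditional probability at least some $\pi_0>0$ that does not depend on $q$.

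Say that a box *leaks* if one of its rows $g$ in $\Pi+\Pi'$ is linked to a small component that is also linked to a row other than $g$. In a given box, the expected number of pairs of rows, possibly equal, in a common small component is $O(wMb_{r-1})$. Such a pair is linked to two distinct outside rows an expected $O(1/w^2)$ times. By symmetry, a given box leaks with probability $O(Mb_{r-1}/w)=o(1)$. After discarding clusters covering an expected fraction $o(1)$ of the boxes, we may assume that, given $\Pi$, some box of $Q$ leaks with probability at most $\pi_0/2$.

Suppose all the listed events hold and no box of $Q$ leaks. Take the rows in $Q$ that are not in small components, together with all small components linked to them. No collision within $C$ leaves this set, because every link leaving $Q$ has an endpoint in a small component, and the attached small components lead nowhere else. The set contains the cores of $Q$, and for large $q$ its size is at most
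$$4wM_0+(M_0/\varepsilon)Mb_{r-1}\le5M_0w.$$
Since $b_r=w$, all core rows of $Q$ are $\max\{5M_0,2/\pi_0\}$-loose at stage $r$.

Take $M_0$ large and then $\varepsilon$ small. By Lemma C.2(a) and Step 2, the expected fraction of loose rows is, up to an arbitrarily small error, at least
$$(1-\theta_{r-1})+\theta_{r-1}\big(1-\zeta(\nu\lambda^2\theta_{r-1}^2)\big)=1-\theta_r.$$
This proves (c).

**Step 4: The connected set lies in the core.** A component with more than $Mb_r$ rows has no $M$-loose row. By (c), such components hold at most $(\theta_r+\varepsilon)N_r$ rows in expectation. If $\theta_r=0$, this gives (a), and (b) is vacuous. Otherwise, Step 1 gives one such component with at least $(\theta_r-o_P(1))N_r$ rows. Since $\varepsilon$ is arbitrary, Markov's inequality shows that it has $(\theta_r+o_P(1))N_r$ rows and that every other component has $o_P(N_r)$. It is therefore the core w.h.p., which proves (a) and (b). ∎
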